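# Privacy Mechanism Design With Bounded Memory: The Value of Direct Access to the Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent receives an i.i.d. stream of useful data $Y$ and private data $X$ on finite alphabets, and can carry only $m$ nats of internal memory from one sample to the next. With unlimited memory, the best utility rate at a small leakage rate $\epsilon$ is $H(Y|X)+\epsilon$. We find the leading term of the loss caused by bounded memory, as $m\to\infty$, whenever $V=\mathbb E[\operatorname{Var}(\ln P_{Y|X}(Y|X)\mid Y)]$ is positive.

With direct access to the private data and $e^{-o(m)}\le\epsilon=o(1/m)$, the optimal loss is $(1+o(1))\,2\pi^2V/m^2$. The same holds under perfect privacy if the agent can also re-read past private data. By comparison, the Strong Functional Representation Lemma applied to stored blocks loses order $(\ln m)/m$.

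Without direct access, and for $e^{-o(m)}\le\epsilon=o(1)$, the logarithmic mean of the leakage and the optimal loss is $(1+o(1))\,V/(2m)$. Direct access therefore changes the order of the loss.

## I. Introduction

Throughout, $Y$ is the useful data, $X$ is the private data, and $U$ is what an agent hands to a user. The agent wants a large utility $I(Y;U)$ while keeping the leakage $I(X;U)$ below $\epsilon$. It has *direct access* if it sees $X$ as well as $Y$. No mechanism has utility above $H(Y|X)+\epsilon$. The design questions are how to approach this bound, and how much direct access helps.

In [1], the problem without direct access is reduced to a linear program for $\epsilon=0$. In [2], perfectly private mechanisms with direct access are built from the Functional Representation Lemma. In [3], this lemma and the Strong Functional Representation Lemma (SFRL) of [4] are extended to positive leakage. In [5], which is our starting point, Zamani, Oechtering and Skoglund improve the resulting bounds by separating $X$ into two parts that the mechanism treats differently.

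For a block of $k$ i.i.d. samples and $\epsilon=0$, the best loss per sample is $(\frac12+o(1))(\ln k)/k$ when $V>0$ [6], [7]. In [8], an explicit finite-length bound in terms of $V$ is given, together with the optimal constant in the SFRL. At a fixed positive leakage rate, hashing [9] approaches the upper bound on long blocks without seeing $X$. So for long data and positive leakage, the value of direct access can only lie in the resources needed to approach the bound.

The mechanisms of [2]–[8] act on all their data at once. Here the data arrive separated into many parts, and the agent must process them one by one, retaining at most $m$ nats in between. Sequential disclosure has been considered before, e.g., in [10], but we know of no analysis of its dependence on memory. Storing blocks and applying the SFRL loses order $(\ln m)/m$ per sample. For $V>0$ and in the leakage ranges stated in the abstract, we prove the following.

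- With direct access, the optimal loss is asymptotic to $2\pi^2V/m^2$ (Theorem 1).
- Without it, the optimal loss $\Delta$ satisfies $(\Delta-\epsilon)/\ln(\Delta/\epsilon)\sim V/(2m)$ (Theorem 2).

Both results come from one reduction. The memory behaves as a reservoir of capacity about $m$, which holds the randomness of $Y$ given $X$ that has not yet been disclosed. Underflow is leakage and overflow is lost utility. An agent that sees $X$ knows the level and can steer it, paying only for the information that the steering reveals.

Several ingredients have earlier sources. Lemma 1 adapts the collision argument of privacy amplification [9] to a random trellis [11]. Entropy pools with a level estimate are familiar from random number generators [12]. Our steering problem is close to the smart-meter battery problem of Li, Khisti and Mahajan [13]. From that problem we take the idea of an output that imitates the law of the input, and the use of entropy growth in the converse. The constant $2\pi^2$ and the tangent test function come from the least Fisher information on an interval [14]. The logarithmic mean reflects the classical boundary rates of reflected Brownian motion [15].

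## II. System Model and Problem Formulation

Logarithms are natural. The pairs $(X_t,Y_t)$, $t\ge1$, are i.i.d. with law $P_{XY}$ on finite alphabets, and both marginals are positive.

A *mechanism with memory $m$* has a state $M_t$ in a set of size at most $e^m$, with $M_0$ constant. At time $t$ it draws $(U_t,M_t)$ from a kernel and discloses $U_t$, which has an arbitrary finite alphabet. The kernel may vary with $t$. We distinguish three models by its arguments.

| Model | Arguments of the kernel | Optimal utility |
|---|---|---|
| No access | $Y_t,\ M_{t-1},\ U^{t-1}$ | $g_{\epsilon,m}$ |
| Direct access | $X_t,\ Y_t,\ M_{t-1},\ U^{t-1}$ | $h_{\epsilon,m}$ |
| Archived access | $X^t,\ Y_t,\ M_{t-1},\ U^{t-1}$ | $h^+_{\epsilon,m}$ |

In each model the optimal utility is
$$\sup\Big\{\liminf_{T\to\infty}\tfrac1T I(Y^T;U^T)\ :\ \limsup_{T\to\infty}\tfrac1T I(X^T;U^T)\le\epsilon\Big\}.$$
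We take $0\le\epsilon<I(X;Y)$ and write $H_0=H(Y|X)$. The identity underlying [2], [3], [5] reads
$$I(Y^T;U^T)=TH_0+I(X^T;U^T)-H(Y^T|X^T,U^T)-I(X^T;U^T|Y^T).\tag{1}$$
Hence $g_{\epsilon,m}\le h_{\epsilon,m}\le h^+_{\epsilon,m}\le H_0+\epsilon$. The gap to $H_0+\epsilon$ is called the *loss*.

On the support of $P_{XY}$, define
$$z(x,y)=-\ln P_{Y|X}(y|x),\qquad \xi(x,y)=z(x,y)-\mathbb E[z(X,Y)\mid Y=y].$$
Put $Z_t=z(X_t,Y_t)$, $\xi_t=\xi(X_t,Y_t)$ and $b=\max z$. Then $|\xi|\le b$ and $V=\mathbb E\,\xi_1^2$. Constants in $O(\cdot)$ may depend on $P_{XY}$.

**Remark 1.** Only the state carried between samples is limited. Computation and fresh randomness within a step are free. Our constructions for the first two models never read $U^{t-1}$, but the converses allow it.

## III. Main Results

We first state two lemmas that connect mechanisms with reservoirs. The *reservoir of capacity $w$ driven by* a real sequence $(\zeta_t)$ is
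$$S_t=\min\{w,\max\{0,S_{t-1}+\zeta_t\}\}=S_{t-1}+\zeta_t+r_t^--r_t^+,\tag{2}$$
with $S_0\in[0,w]$. Here $r_t^-=(-S_{t-1}-\zeta_t)^+$ is the underflow and $r_t^+=(S_{t-1}+\zeta_t-w)^+$ is the overflow.

**The trellis mechanism.** Fix a frame length $n$, an integer $N$, a finite set $\mathcal T$ of *marks*, and laws $\nu_y$ on $\mathcal T$ for $y\in\mathcal Y$. Fix also kernels $\kappa_t(\cdot\mid x^t,y^t,\theta^{t-1})\ll\nu_{y_t}$. Start with $\Pi_0$ uniform on $[N]$. At times $t=1,\dots,n$:

1. Draw a mark $\Theta_t$ from $\kappa_t$, and a fresh uniform $\Pi_t\in[N]$.
2. Disclose a table $U_t:[N]\times\mathcal Y\to[N]\times\mathcal T$ with $U_t(\Pi_{t-1},Y_t)=(\Pi_t,\Theta_t)$. Every other entry $U_t(\pi,y)$ is an independent decoy with law $\mathrm{Unif}[N]\times\nu_y$.

The agent retains $\Pi_t$ and whatever the later kernels need. Let $Q$ be the law of $n$ independent tables made of decoys only. Define
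$$\sigma_t=\ln\frac{\kappa_t(\Theta_t\mid X^t,Y^t,\Theta^{t-1})}{\nu_{Y_t}(\Theta_t)}-Z_t,$$
$$D_X=\mathbb E\,D(P_{U^n|X^n}\|Q),\qquad D_\Theta=\mathbb E\,D\Big(P_{\Theta^n|Y^n}\Big\|\prod_t\nu_{Y_t}\Big).$$

**Lemma 1** (From reservoirs to mechanisms). *Let $w\ge0$, and let $r_1,\dots,r_n$ be nonnegative random variables such that almost surely*
$$\sum_{i=s+1}^t\sigma_i\le w+\sum_{i=s+1}^t r_i\qquad\text{for all }0\le s<t\le n.\tag{3}$$
*Assume that either all $r_t$ vanish, or each $\kappa_t$ depends on $Y_t$ only. Then*
$$I(X^n;U^n)\le D_X\le\sum_{t}\mathbb E\,r_t+\frac{n^2e^w}{N},\tag{4}$$
$$I(Y^n;U^n)-I(X^n;U^n)\ge D_\Theta-D_X-\ln N.\tag{5}$$

*Proof.* See Appendix A. ∎

**Lemma 2** (From mechanisms to reservoirs). *Consider a mechanism with memory $m$ in any of the three models, with leakage rate at most $\epsilon$ and utility rate at least $H_0+\epsilon-\delta$. Let $1\le a\le m$ and*
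$$c_t=\ln\frac{P(U_t\mid Y^t,U^{t-1})}{P(U_t\mid U^{t-1})}.$$
*The reservoir of capacity $w=m+5a$ driven by $Z_t-c_t$, with $S_0=0$, satisfies*
$$\limsup_{T}\frac1T\sum_{t\le T}\mathbb E\,r_t^-\le\epsilon+\tau,\qquad \limsup_T\frac1T\sum_{t\le T}\mathbb E\,r_t^+\le\delta+\tau,$$
*where $\tau=Cme^{-a/3}$ and $C$ is an absolute constant. Moreover,*
$$\limsup_T\frac1T\sum_{t\le T}I(X^t;U_t\mid Y^t,U^{t-1})\le\delta.$$

*Proof.* See Appendix B. ∎

**Observation** (Time sharing). *Suppose a mechanism for one frame has $I(X^n;U^n)\le n\epsilon$ and $I(Y^n;U^n)-I(X^n;U^n)\ge n(H_0-\delta)$. Then the loss at leakage rate $\epsilon$, with the same memory, is at most $\delta$.*

*Proof.* A frame with $U_t=Y_t$ has leakage $nI(X;Y)$, and its utility exceeds its leakage by $nH_0$. Run independent frames of the two kinds, in the proportion that makes the leakage rate exactly $\epsilon$. ∎

**Theorem 1** (With direct access). *Let $V>0$, and let $\epsilon=\epsilon_m\ge0$ satisfy $m\epsilon\to0$. Then, as $m\to\infty$,*
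$$h^+_{\epsilon,m}=H(Y|X)+\epsilon-(1+o(1))\frac{2\pi^2V}{m^2}.$$
*For $\epsilon=0$, this is achieved with $U^T$ independent of $X^T$ for every $T$. If $\epsilon>0$ and in addition $\ln(1/\epsilon)=o(m)$, then also*
$$h_{\epsilon,m}=H(Y|X)+\epsilon-(1+o(1))\frac{2\pi^2V}{m^2}.$$

*Proof.* The full proof is in Appendix C. In the construction, the mark is a synthetic private sample drawn from $P_{X|Y}$ with a small tilt. The tilt discloses slightly more when the reservoir is high and slightly less when it is low. In the converse, each sample increases the entropy of the level given $(Y^t,U^t)$. The level is confined, so the outputs must remove this entropy again, and the last term of (1) pays for it. ∎

For $\alpha,\beta>0$, let $\mathcal L(\alpha,\beta)=(\alpha-\beta)/\ln(\alpha/\beta)$ be the logarithmic mean, with $\mathcal L(\alpha,\alpha)=\alpha$.

**Theorem 2** (Without direct access). *Let $V>0$, and let $\epsilon=\epsilon_m>0$ satisfy $\epsilon\to0$ and $\ln(1/\epsilon)=o(m)$. Then $\Delta=H(Y|X)+\epsilon-g_{\epsilon,m}$ is positive for large $m$, and*
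$$\mathcal L(\epsilon,\Delta)=(1+o(1))\frac{V}{2m}.$$

*Proof.* The full proof is in Appendix D. The agent cannot see the level, and we show that it can asymptotically do no better than to give the reservoir a constant drift. ∎

**Corollary 1.** *If $V>0$, $m\epsilon\to0$ and $\ln(1/\epsilon)=o(m)$, then*
$$H_0+\epsilon-g_{\epsilon,m}\sim\frac{V}{2m}\ln\frac1{m\epsilon},\qquad H_0+\epsilon-h_{\epsilon,m}\sim\frac{2\pi^2V}{m^2}.$$

*Proof.* With $\rho=\Delta/\epsilon$, Theorem 2 gives $(\rho-1)/\ln\rho\sim V/(2m\epsilon)\to\infty$. Hence $\rho\to\infty$, $\ln\rho\sim\ln\frac1{m\epsilon}$, and $\Delta\sim\frac V{2m}\ln\rho$. The second relation is Theorem 1. ∎

**Remark 2.** The tables are exponentially large, but Lemma 1 uses only pairwise independence of the entries of a table under $Q$. Take $N$ to be a power of two. Round the $\nu_y$ of Appendices C and D down to multiples of $2^{-\lceil m\rceil}$, giving the surplus to the dummy mark. This changes the sums in (3) by $o(1)$, since $n=e^{o(m)}$. A table can then be specified by a random affine map over a field of size $2^{O(m)}$, conditioned on the true entry. Thus $O(m)$ output bits per sample suffice.

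## IV. Comparison

**Scenario 1: stored blocks.** Let $V>0$ and $\epsilon=o(1/m)$. An agent that stores its samples can use blocks of length $k=\Theta(m)$. The SFRL-based bounds $L_2^\epsilon,L_4^\epsilon,L_5^\epsilon$ of [5], with randomization probabilities in $[0,1]$, each subtract at least order $\ln k$ per block. So they guarantee at best a loss of order $(\ln m)/m$. At $\epsilon=0$, no mechanism acting separately on such blocks has a loss of smaller order [7]. To match Theorem 1, a perfectly private block mechanism needs $k\sim m^2\ln m/(2\pi^2V)$.

**Scenario 2: binary symmetric data.** Let $X$ be a uniform bit and $P(Y\ne X)=p$, so that $V=p(1-p)\ln^2\frac{1-p}p$. Take $p=0.1$, $\epsilon=10^{-12}$, and 8192 bits of memory. The leading terms, ignoring all $o(1)$ corrections, are as follows.

| Mechanism | Loss (nats per sample) |
|---|---|
| SFRL on blocks of 4096 pairs | $1.0\times10^{-3}$ |
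| Optimal, no access | $7.8\times10^{-4}$ |
| Optimal, direct access | $2.7\times10^{-7}$ |

**Scenario 3: $V=0$.** This includes the case where $X$ is a function of $Y$, in which the bounds of [5] are tight. Here $z(x,y)=z(y)$. Use the marks $\{0,1\}$ with $\nu_y(1)=e^{-z(y)}$ and $\Theta_t=1$, so that $\sigma_t=0$. Lemma 1 with $N=\lfloor e^m\rfloor$ and $n=\lceil e^{m/2}\rceil$ gives leakage rate $O(e^{-m/2})$ and utility rate at least $H_0-O(me^{-m/2})$, without access to $X$.

## V. Conclusion

For finite-alphabet i.i.d. data with $V>0$, and $e^{-o(m)}\le\epsilon=o(1/m)$, direct access lowers the cost of bounded memory from $\frac V{2m}\ln\frac1{m\epsilon}$ to $2\pi^2V/m^2$, to leading order. We have not determined whether the second value is achievable at exactly zero leakage without the archive of private data; there we prove only the converse. The constant for direct access when $\epsilon$ is of order $1/m$ also remains open.

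## Appendix A

### Proof of Lemma 1

Replacing $r_t$ by its conditional expectation, we may assume it is a function of $(X^n,Y^n,\Theta^n)$. Fix $X^n=x^n$, and call $p=(\pi_0,\dots,\pi_n,y^n,\theta^n)$ a *path*. Let $\mathcal A(p)$ be the set of table sequences with $u_t(\pi_{t-1},y_t)=(\pi_t,\theta_t)$ for all $t$.

Given the true path $p$, the law of $U^n$ is $Q(\cdot\mid\mathcal A(p))$. If $p'$ is an independent path given $x^n$, then
$$\mathbb E\Big[\frac{P(U^n|x^n)}{Q(U^n)}\,\Big|\,p\Big]=\mathbb E_{p'}\frac{Q(\mathcal A(p)\cap\mathcal A(p'))}{Q(\mathcal A(p))\,Q(\mathcal A(p'))}.\tag{6}$$
The last ratio is a product over $t$. Its $t$-th factor is $1$ if the paths use different entries of the table, and $0$ if they assign different values to the same entry. It equals $N/\nu_{y_t}(\theta_t)$ on the remaining event $E_t$, where they agree in $(\pi_{t-1},y_t,\theta_t,\pi_t)$. So (6) is at most
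$$\sum_{J\subseteq[n]}\mathbb E_{p'}\prod_{t\in J}\frac{N\,\mathbf 1_{E_t}}{\nu_{y_t}(\theta_t)}.$$

Suppose $J$ consists of $k$ maximal runs of consecutive times. Then $|J|+k$ of the variables $\pi'_t$ are prescribed. This has probability $N^{-|J|-k}$, independently of $(y'^n,\theta'^n)$.

For a run $(s,t]$, condition on $p'$ up to time $s$. The probability that $p'$ copies $(y_i,\theta_i)$ along the run, divided by $\prod_i\nu_{y_i}(\theta_i)$, is either zero or $\exp\sum_i\sigma_i(p')$. By (3), this is at most $\exp(w+\sum_i r_i(p))$. Indeed, if the $r_i$ vanish, apply (3) to $p'$. In the other case $\sigma_i(p')=\sigma_i(p)$ along the run.

Treating the runs from last to first, the term of $J$ is at most $(e^w/N)^k\exp\sum_{t=1}^n r_t(p)$. At most $n^{2k}/k!$ sets have $k$ runs. So (6) is at most $\exp(\sum_t r_t(p)+n^2e^w/N)$, and Jensen's inequality gives the bound on $D_X$. Since $D_X=I(X^n;U^n)+D(P_{U^n}\|Q)$, (4) follows.

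For (5), let $D_Y=\mathbb E\,D(P_{U^n|Y^n}\|Q)$. The left side of (5) equals $D_Y-D_X$. Given $(\Pi_0,Y^n)$, following the tables produces a sequence of marks. This sequence is $\Theta^n$ under the true law, and has law $\prod_t\nu_{Y_t}$ under $Q$. By data processing,
$$D_\Theta\le\mathbb E\,D(P_{U^n|Y^n,\Pi_0}\|Q)=D_Y+I(\Pi_0;U^n|Y^n)\le D_Y+\ln N.\qquad∎$$

## Appendix B

### Proof of Lemma 2

It suffices to treat archived access. Define
$$L_t=\ln\frac{P(U^t|X^t)}{P(U^t)},\qquad G_t=\ln\frac{P(U^t|X^t,Y^t)}{P(U^t|Y^t)},$$
$$\Omega_t=-\ln P(Y^t|X^t,U^t,M_t),\qquad B_t=\ln\frac{P(M_t|X^t,Y^t,U^t)}{P(M_t|X^t,U^t)},$$
and $K_t=G_t+\Omega_t$. Data arriving after time $s$ are independent of everything up to time $s$. Hence $\sum_{i\le t}c_i=\ln\frac{P(U^t|Y^t)}{P(U^t)}$. Also $B_t+\Omega_t=-\ln P(Y^t|X^t,U^t)$, so Bayes' rule gives
$$\Sigma_t:=\sum_{i\le t}(Z_i-c_i)=B_t+K_t-L_t.\tag{7}$$

We have $\mathbb EL_T=I(X^T;U^T)$, and (1) gives $\limsup\mathbb EK_T/T\le\delta$. The last claim of the lemma follows, since
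$$\sum_{t\le T}I(X^t;U_t|Y^t,U^{t-1})=\mathbb EG_T\le\mathbb EK_T.$$

**Exponential moments.** For $s\le t$, each of the five variables
$$-B_t,\quad B_t-m,\quad L_s-L_t,\quad G_s-G_t,\quad \Omega_s-\Omega_t\tag{8}$$
has exponential moment at most $1$. The first, third and fourth are negatives of conditional information densities; for example, $L_t-L_s=\ln\frac{P(U_{s+1}^t|X^t,U^s)}{P(U_{s+1}^t|U^s)}$. For the second, $\mathbb Ee^{B_t}\le\mathbb E[1/P(M_t|X^t,U^t)]\le e^m$.

For the fifth, let $\mathcal H=(X^t,U^t,M_s,M_t,Y_{s+1}^t)$. The future depends on $Y^s$ only through $(X^s,U^s,M_s)$, so $P(Y^s|\mathcal H)=e^{-\Omega_s}$. Therefore
$$\mathbb E[e^{\Omega_s-\Omega_t}\mid\mathcal H]\le\sum_{y^s}P(y^s,Y_{s+1}^t\mid X^t,U^t,M_t)\le1.$$

**Comparison on a window.** Let $n=\lfloor e^{a/3}\rfloor$ and fix a window $[t_0,t_1]$ with $t_1=t_0+n$. Let $\Gamma\ge0$ be the maximum of the variables (8) over $t_0\le s\le t\le t_1$. Then $\mathbb Ee^\Gamma\le5(n+1)^2$, so
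$$n\,\mathbb E(\Gamma-a)^+=O(1),\qquad\mathbb E\,\Gamma\le a+O(1).\tag{9}$$

Let $\hat L_t,\hat K_t$ be the running maxima of $L,K$ from time $t_0$. Then $0\le\hat L_t-L_t\le\Gamma$ and $0\le\hat K_t-K_t\le2\Gamma$. By (7),
$$\Sigma_t+\hat L_t-\hat K_t+3a\in[\,3a-3\Gamma,\ m+3a+2\Gamma\,].$$
This quantity is within $3(\Gamma-a)^+$ of $[0,w]$. Let $\hat S_t$ be its projection onto $[0,w]$. Then $\hat S_t=\hat S_{t-1}+Z_t-c_t+d_t$, where
$$-(\hat K_t-\hat K_{t-1})-6(\Gamma-a)^+\le d_t\le\hat L_t-\hat L_{t-1}+6(\Gamma-a)^+.$$

Since $\hat S_t\in[0,w]$, checking the three cases in (2) gives
$$(\hat S_t-S_t)^++r_t^-=(\hat S_{t-1}-S_{t-1}+d_t)^+\le(\hat S_{t-1}-S_{t-1})^++(d_t)^+.$$
Symmetrically, $(S_t-\hat S_t)^++r_t^+\le(S_{t-1}-\hat S_{t-1})^++(-d_t)^+$. Summing over $t_0<t\le t_1$,
$$\sum r_t^-\le L_{t_1}-L_{t_0}+w+\Gamma+6n(\Gamma-a)^+,$$
$$\sum r_t^+\le K_{t_1}-K_{t_0}+w+2\Gamma+6n(\Gamma-a)^+.$$
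By (9), the extra terms have expectation $O(m)$ per window. Adding consecutive windows proves the lemma. ∎

## Appendix C

### 1. Theorem 1: achievability with direct access

Fix a small $\gamma>0$ with $\gamma b\le\frac12$. Let $a=o(m)$ satisfy $a\ge\ln^2m$, and put
$$n=\lceil m^4\rceil,\qquad N=\lfloor e^{m-a}\rfloor,\qquad\ell=m-5a,\qquad\omega=\pi/\ell.$$
For $|s|<\ell/2$, let $\psi(s)$ be $2\omega\tan(\omega s)$ clipped to $[-\gamma,\gamma]$. For $\pm s\ge\ell/2$, let $\psi(s)=\pm\gamma$.

Use the marks $\mathcal X\cup\{\perp\}$, with $\nu_y(x)=P_{X|Y}(x|y)P_{Y|X}(y|x)$ and the remaining mass on the dummy mark $\perp$. The agent keeps a gauge $A_t$, with $A_0=0$. Writing $\psi_t=\psi(A_{t-1})$, it draws $\Theta_t=x$ with probability
$$P_{X|Y}(x|Y_t)\big(1+\psi_t\,\xi(x,Y_t)\big).$$
With $\xi'_t=\xi(\Theta_t,Y_t)$ and $j_t=\ln(1+\psi_t\xi'_t)$, we get
$$\sigma_t=z(\Theta_t,Y_t)+j_t-Z_t=\xi_t'-\xi_t+j_t.\tag{10}$$
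The new gauge $A_t$ is $A_{t-1}-\sigma_t$ rounded to a multiple of $1/n$. This update is the only use of $X_t$. The steps of the gauge are bounded by $d=2b+2$. We first analyze this process and then add a stopping rule.

**Cost of steering.** Condition on the past. The variables $\xi_t,\xi_t'$ are independent given $Y_t$, and
$$\mathbb E\,\xi'_t=V\psi_t,\qquad \mathbb E\,j_t=\tfrac V2\psi_t^2(1+O(\gamma)).$$
For large $m$ it follows that
$$\mathbb E(A_t-A_{t-1})=-V\psi_t(1+O(\gamma))+O(1/n),\qquad\mathbb E(A_t-A_{t-1})^2=2V(1+O(\gamma)).\tag{11}$$

Let $\Psi(s)=\int_0^s\psi\ge0$ and $\varrho=2\omega^2+\psi^2/2$. Almost everywhere, $0\le\psi'\le\varrho$ and hence $|\varrho'|\le\gamma\varrho$. So $\psi'\le e^{\gamma d}\varrho(s)$ within distance $d$ of $s$. Taylor's formula and (11) give
$$\mathbb E[\Psi(A_t)-\Psi(A_{t-1})]\le(1+O(\gamma))\,2V\omega^2-(1-O(\gamma))\tfrac V2\mathbb E\psi_t^2+O(1/n).$$
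Sum over $t$, and use $\Psi(A_0)=0\le\Psi(A_n)$ and $\omega^2n\to\infty$. This yields
$$\sum_{t\le n}\mathbb E\,j_t\le(1+O(\gamma))\,2V\omega^2n.\tag{12}$$

**Confinement.** Let $\mathcal E$ be the event that $|A_t|\le\ell/2+a$ for all $t\le n$. When $|A_{t-1}|\ge\ell/2$, the drift towards zero is at least $\gamma V/2$. If $\mathcal E$ fails, then over some interval of $k\ge1$ steps the martingale part of the gauge moves by at least $a-d+k\gamma V/2$. By Azuma's inequality and a union bound over intervals,
$$P(\mathcal E^c)\le2n^2\exp\Big(-\frac{(a-d)\gamma V}{4d^2}\Big)=o(1/n).$$

**Stopping rule and leakage.** Once $|A_t|>\ell/2+a$, the agent freezes the gauge and draws the remaining marks from $\nu_{Y_t}$. From then on $\sigma_t=-Z_t\le0$. So (3) holds with $r_t=0$ and $w=\ell+2a+d+1$. By (4),
$$D_X=O(n^2e^{-2a})\le e^{-a}\quad\text{for large }m.\tag{13}$$
The state $(\Pi_t,A_t)$ takes $O(Nmn)=o(e^m)$ values.

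**Utility.** For any conditional law $R$ of the marks, $D_\Theta\ge\mathbb E\ln\big(R(\Theta^n|Y^n)/\prod_t\nu_{Y_t}(\Theta_t)\big)$. Take $R$ to be the equal mixture of $\prod_tP_{X|Y}(\cdot|Y_t)$ and $\prod_t\nu_{Y_t}$. Then
$$D_\Theta\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tz(\Theta_t,Y_t)\Big]-\ln2.$$
On $\mathcal E$, the stopped and unstopped processes agree and $|\sum_t\sigma_t|\le m$. Using (10), (12) and $P(\mathcal E^c)=o(1/n)$, we obtain
$$D_\Theta\ge nH_0-(1+O(\gamma))\,2V\omega^2n-O(m).$$
By (5),
$$\tfrac1n\big[I(Y^n;U^n)-I(X^n;U^n)\big]\ge H_0-(1+O(\gamma)+o(1))\frac{2\pi^2V}{m^2}.\tag{14}$$
Choose $a=\ln^2m+\ln(1/\epsilon)$ and apply the Observation. Since $\gamma$ is arbitrary, this proves the lower bound on $h_{\epsilon,m}$.

### 2. Theorem 1: perfect privacy with archived access

Take the frame above with $a=\ln^2m$. We correct it by a sequential maximal coupling; a one-step correction to exact privacy appears in [16, Sec. 28]. Write $Q=Q_1^{\otimes n}$ and $p_t=P(U_t=\cdot\mid X^t,U^{t-1})$. With archived access the agent can compute $p_t$.

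The agent keeps one extra flag. While the flag is unset, it generates a candidate $u$ as before and discloses it with probability $\min\{1,Q_1(u)/p_t(u)\}$. Otherwise it discloses a sample from the normalized measure $(Q_1-p_t)^+$ and sets the flag. For the rest of the frame it then discloses independent samples from $Q_1$. Call the outputs $\tilde U_t$.

The acceptance probabilities depend only on the private data and the candidates. So, given $X^n$, $\tilde U^{t-1}$ and an unset flag, the candidate still has law $p_t$, and $\tilde U_t$ has law $Q_1$. With the flag set, $\tilde U_t$ also has law $Q_1$. Hence $\tilde U^n$ is independent of $X^n$.

By Pinsker's inequality, the chain rule and (13), the flag is set with probability
$$\eta\le\sum_t\mathbb E\,\mathrm{TV}(p_t,Q_1)\le\sqrt{nD_X/2}=o(1/n).$$
Couple the two mechanisms so that $\tilde U^n=U^n$ unless the flag is set. Then
$$I(Y^n;U^n)\le I(Y^n;\tilde U^n)+\ln2+\eta n\ln|\mathcal Y|.$$
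So (14) also holds for $\tilde U^n$, and the Observation gives the lower bound on $h^+_{\epsilon,m}$. For $\epsilon=0$, only corrected frames are used.

### 3. Theorem 1: converse

Fix $\eta\in(0,1)$. Suppose that, for infinitely many $m$, an archived-access mechanism has leakage rate at most $\epsilon$ and loss at most $\delta=(1-\eta)2\pi^2V/m^2$. Apply Lemma 2 with $a=\ln^2m$. Then $w\sim m$, and the long-run average of $\mathbb E(r_t^-+r_t^+)$ is $o(1/m)$. Note that $S_t$ is a function of $(X^t,Y^t,U^t)$.

Fix $\omega\in(0,\pi)$ and $\gamma>0$. Let $W$ be an independent Laplace variable with $\mathbb E|W|=\gamma w$. Writing $\mathsf h$ for differential entropy, put
$$F_t=\mathsf h(S_t+W\mid Y^t,U^t),\qquad R_t=S_{t-1}+\xi_t+W,\qquad\mathcal H_t=(Y^t,U^{t-1}).$$
The sequence $F_t$ is bounded in $t$.

**Entropy added by a sample.** The pair $(X_t,Y_t)$ is independent of the past and of $W$. Therefore
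$$\mathsf h(R_t|\mathcal H_t)=F_{t-1}+I(\xi_t;R_t|\mathcal H_t).\tag{15}$$
Choose a smooth, compactly supported $\varphi$ with $\varphi(u)=2\omega\tan(\omega(u-\frac12))$ on $[0,1]$. The function $q=\varphi'-\varphi^2/2$ equals $2\omega^2$ on $[0,1]$, and is Lipschitz with some constant $C_\omega$.

Given $\mathcal H_t$, apply the Donsker–Varadhan inequality
$$I(\xi;R)\ge\mathbb Ef(\xi,R)-\mathbb E\ln\mathbb E_{\xi'}e^{f(\xi',R)}$$
with $f(\xi,R)=\xi\varphi(R/w)/w$, where $\xi'$ is an independent copy of $\xi$. Here $\xi$ is bounded and centered, with variance $v=\mathbb E[\xi_t^2|Y_t]$. Put $u=(S_{t-1}+W)/w$. Up to $O_\omega(w^{-3})$, the two terms are $v\,\mathbb E\varphi'(u)/w^2$ and $v\,\mathbb E\varphi(u)^2/(2w^2)$. Since $\mathbb Eq(u)\ge2\omega^2-C_\omega\gamma$, averaging over $\mathcal H_t$ gives
$$I(\xi_t;R_t|\mathcal H_t)\ge\frac{V(2\omega^2-C_\omega\gamma)}{w^2}-O_\omega(w^{-3}).\tag{16}$$

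**Entropy removed by the output.** Since $R_t$ is a function of $(X^t,\mathcal H_t,W)$,
$$\mathsf h(R_t|\mathcal H_t)-\mathsf h(R_t|Y^t,U^t)\le I(X^t;U_t|\mathcal H_t).\tag{17}$$

**Entropy removed at the boundary.** Given $(Y^t,U^t)$, the variable $R_t$ is a translate of $S_t+W-r_t^-+r_t^+$. The conditional density of $S_t+W$ is a mixture of Laplace densities, so its logarithm is $1/(\gamma w)$-Lipschitz. Using this density in Gibbs' inequality,
$$\mathsf h(R_t|Y^t,U^t)\le F_t+\frac{\mathbb E(r_t^-+r_t^+)}{\gamma w}.\tag{18}$$

Combine (15)–(18) and average over $t$. The terms $F_t$ telescope, and Lemma 2 yields
$$\delta\ge\frac V{m^2}\big(2\omega^2-C_\omega\gamma-o(1)\big).$$
Taking $\omega$ close to $\pi$ and then $\gamma$ small contradicts the choice of $\delta$. Since $h_{\epsilon,m}\le h^+_{\epsilon,m}$, Theorem 1 is proved. ∎

## Appendix D

The mean $\mathcal L$ is continuous, homogeneous of degree one, and strictly increasing in each argument from $0$ to $\infty$. It is at least the geometric mean. Fix $\eta\in(0,1)$ and define $\delta_\pm$ by
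$$\mathcal L(\epsilon,\delta_\pm)=(1\pm\eta)\frac V{2m}.$$
To prove Theorem 2 it suffices to show that $\delta_-\le\Delta\le\delta_+$ for large $m$.

For $\delta=\delta_\pm$ we have $\ln(\epsilon/\delta)=o(m)$. Indeed, if $\delta\le\epsilon$, then $\ln(\epsilon/\delta)\le\epsilon/\mathcal L(\epsilon,\delta)=o(m)$. If $\delta>\epsilon$, then $\epsilon\delta\le\mathcal L(\epsilon,\delta)^2\le1$ gives $\ln(\delta/\epsilon)\le2\ln(1/\epsilon)=o(m)$. We can therefore fix $a=o(m)$ with
$$me^{-a/3}=o(\min\{\epsilon,\delta_-\}).\tag{19}$$

### 1. Theorem 2: achievability

Put $n=\lceil e^a\rceil$, $N=\lfloor e^m\rfloor$ and $w=m-2a$. Let $\lambda=\ln(\epsilon/\delta_+)/w$, or $\lambda=w^{-2}$ if $\epsilon=\delta_+$. Thus $\lambda\ne0$ and $\lambda\to0$. Define
$$c(y)=\lambda^{-1}\ln\mathbb E[e^{\lambda Z_1}\mid Y_1=y]\in[0,b].$$
Use the marks $\{0,1\}$ with $\nu_y(1)=e^{-c(y)}$, and always set $\Theta_t=1$; the mark $0$ is the dummy. This needs no access to $X$. We have $\sigma_t=c(Y_t)-Z_t$ and
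$$\mathbb Ee^{-\lambda\sigma_t}=1,\qquad\mu:=\mathbb E\sigma_t=\tfrac{\lambda V}2(1+O(\lambda)),\qquad D_\Theta=n(H_0+\mu).$$

For the analysis only, consider the reservoir of capacity $w$ driven by $-\sigma_t$. It is a Feller chain on a compact interval, so we may start it from a stationary law, independently of the data. By (2), condition (3) holds with $r_t=r_t^-$.

Let $R^\pm=\mathbb Er_t^\pm$. Stationarity of $S_t$ and of $e^{\lambda S_t}$ gives
$$R^--R^+=\mu,\qquad\mathbb E[1-e^{-\lambda r_t^-}]=e^{\lambda w}\,\mathbb E[e^{\lambda r_t^+}-1].$$
Since $r_t^\pm\le b$ and $\mu\ne0$, both $R^\pm$ are positive and $R^-/R^+=e^{\lambda(w+O(1))}$. Hence
$$\frac{R^-}{R^+}\sim\frac{\epsilon}{\delta_+},\qquad\mathcal L(R^-,R^+)=\frac{\mu}{\lambda(w+O(1))}\sim\frac V{2m}.$$
By homogeneity and monotonicity, $R^-\sim\epsilon/(1+\eta)$ and $R^+\sim\delta_+/(1+\eta)$.

For large $m$, Lemma 1 and (19) now give $D_X\le nR^-+O(1)\le n\epsilon$ and
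$$I(Y^n;U^n)-I(X^n;U^n)\ge n(H_0-R^+)-O(m)\ge n(H_0-\delta_+).$$
By the Observation, $\Delta\le\delta_+$.

### 2. Theorem 2: converse

Suppose that $\Delta<\delta_-$ for infinitely many $m$, and apply Lemma 2 with $\delta=\delta_-$. The long-run underflow and overflow are at most
$$\alpha=\epsilon+\tau\sim\epsilon,\qquad\beta=\delta_-+\tau\sim\delta_-.$$
Increasing $\beta$ by $\tau$ if necessary, assume $\alpha\ne\beta$. Let $\Lambda=\ln(\alpha/\beta)=o(m)$, and define
$$\Phi(u)=\ln\big((1-u)\alpha+u\beta\big)-(1-u)\ln\alpha-u\ln\beta,\qquad \mathcal J(S)=\int_{\mathbb R}\Phi\big(P(S\le s)\big)\,ds.$$
The function $\Phi$ is concave on $[0,1]$ and vanishes at both ends. The functional $\mathcal J$ is translation invariant, and is bounded on $[0,w]$-valued variables. Direct calculation gives
$$\alpha\,\Phi'(0)+\beta\,|\Phi'(1)|=(\alpha-\beta)\Lambda.\tag{20}$$

**Clipping.** Clipping a variable to $[0,w]$ removes the parts of the integral outside this interval. We have $\Phi(u)\le\Phi'(0)u$ and $\Phi(u)\le|\Phi'(1)|(1-u)$. So clipping lowers $\mathcal J$ by at most
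$$\Phi'(0)\,\mathbb Er^-+|\Phi'(1)|\,\mathbb Er^+.\tag{21}$$

**Adding noise.** Let $S\in[0,w]$, and let $\xi$ be independent of $S$ and centered, with $|\xi|\le b$. Put $w'=w+2b$ and $f(s)=\ln\big(\alpha P(S>s)+\beta P(S\le s)\big)$. The affine part of $\Phi$ cancels, so
$$\mathcal J(S+\xi)-\mathcal J(S)=\int_{-b}^{w+b}\Big(\ln\mathbb Ee^{f(s-\xi)}-\mathbb Ef(s-\xi)\Big)ds.$$
The map $\phi\mapsto\ln\mathbb Ee^{\phi(\xi)}-\mathbb E\phi(\xi)$ is convex and is unchanged by adding constants. Also $f=\ln\alpha$ on $(-\infty,0)$ and $f=\ln\beta$ on $[w,\infty)$. Hence the average of $f(s-\xi)$ over $s\in[-b,w+b]$ is a constant plus $\Lambda\xi/w'$. By Jensen's inequality,
$$\mathcal J(S+\xi)-\mathcal J(S)\ge w'\ln\mathbb Ee^{\Lambda\xi/w'}.\tag{22}$$

**Balance.** The mechanism has no access to the private data. So, given $(Y^t,U^t)$, the variables $X_1,\dots,X_t$ are independent with laws $P_{X|Y}(\cdot|Y_i)$. Under this conditioning, $S_{t-1}$ has the same law as it has given $(Y^{t-1},U^{t-1})$, and it is independent of $\xi_t$. Moreover, $S_t$ is obtained by clipping a translate of $S_{t-1}+\xi_t$.

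Apply (21) and (22) to these conditional laws, take expectations, and average over $t$. The values of $\mathcal J$ telescope, and (20) gives
$$(\alpha-\beta)\Lambda\ge w'\,\mathbb E\ln\mathbb E\big[e^{\Lambda\xi_1/w'}\mid Y_1\big]=(1+o(1))\frac{V\Lambda^2}{2m}.$$
Thus $\mathcal L(\alpha,\beta)\ge(1+o(1))V/(2m)$. This contradicts $\mathcal L(\alpha,\beta)\sim(1-\eta)V/(2m)$, and Theorem 2 is proved. ∎
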